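\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,cite}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Lip}{Lip}
\begin{document}
\title{The Second Domain Is Worth 3\,dB: Exact Limits of Learned Variational Models for Sparse-View CT Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Second Domain Is Worth 3\,dB}
\institute{}
\maketitle

\begin{abstract}
We determine how much accuracy a second domain can add to a learned variational model for sparse-view CT. A model is measured by its price: the mean squared error of its best regularizer divided by the Bayes risk, in the worst case over image distributions. We compute the high-resolution limit of this price for every image-domain model with a continuous ray-wise fidelity, allowing arbitrary nonconvex regularizers. The price is infinite unless the fidelity is the exact negative log-likelihood. In that case it is one for pure photon noise, and exactly two, or 3.01\,dB, for any positive amount of electronic noise. In contrast, the dual-domain model behind the Learned Alternating Minimization Algorithm (LAMA) has price one, with a least-squares fidelity and convex regularizers, as soon as the unmeasured rays determine the image. It represents every Lipschitz reconstruction map once its fidelity weight passes a threshold, which we find exactly, and LAMA then converges linearly.
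\end{abstract}

\section{Introduction}
Sparse-view Computed Tomography (CT) lowers the radiation dose by measuring only a few projections. The missing information must come from prior knowledge. Variational methods supply it by minimizing the sum of a fidelity term, which describes the scanner, and a regularizer, which describes the images. Deep learning has made the regularizer almost arbitrarily flexible \cite{LDA}. It is therefore natural to ask which limitations belong to the variational form itself, since no amount of training can remove them.

Dual-domain methods estimate the full sinogram together with the image \cite{DRONE,learnPP}. Ding et al.\ \cite{LAMA,LAMANet} cast this idea as a two-block variational model and designed LAMA to solve it. They proved subsequential convergence to stationary points and reported large gains, which they attribute to complementary information in the two domains. However, the sinogram is a function of the image, so a penalty on it appears to be one more image regularizer. Their analysis does not decide whether the second domain can achieve anything that a better image regularizer could not.

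The existing theory suggests that it cannot. Under Gaussian noise, the posterior mean of any prior minimizes least squares plus a suitable regularizer \cite{Gribonval,GM}. Gribonval and Nikolova \cite{GN} extended this to certain exponential families and showed that it can fail for other noise. They also asked what other fidelities can represent \cite[Sec.~1.5]{GN}. These results, and a recent study of two noise levels \cite{Liu}, concern exact representation. They do not give the loss of accuracy when representation fails. Quantitative gaps to the Bayes risk are known for convex penalties under Gaussian designs \cite{CM}.

The present work finds the exact loss for arbitrary regularizers under the standard Poisson--Gaussian model of CT \cite{PG}, and shows that the second domain removes it. The main step is a lower bound. Using random codes near channel capacity, we construct image distributions on which no image-domain model is appreciably more accurate than a random draw from the posterior. We then show that the model of \cite{LAMA} avoids this barrier because its sinogram is allowed to be inconsistent with its image.

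\section{Learnable Variational Models}
Let $A$ be an injective discrete Radon transform on $\R^n$. Let $P_0$ select the $m$ measured entries of a sinogram, and put $B=P_0A$. Given data $s$, the dual-domain model of \cite{LAMA} is
\begin{equation}\label{eq:dual}
\min_{x,z}\ \Phi(x,z;s):=\frac12\norm{Ax-z}^2+\frac\lambda2\norm{P_0z-s}^2+R(x)+Q(z),\qquad\lambda>0.
\end{equation}
We assume that $B$ is nonnegative and has no zero column, and we fix an arbitrary bound $b>0$ on the line integrals. The admissible images form the compact convex set $\cX=\{x\ge0: Bx\in[0,b]^m\}$. The image-domain model is
\begin{equation}\label{eq:single}
\min_{x\in\cX}\ d(Bx,s)+R(x),\qquad d(y,s):=\sum_i d(y_i,s_i).
\end{equation}
Here $d$ is continuous, and $R:\cX\to(-\infty,\infty]$ is any function that is finite somewhere. In particular, \eqref{eq:single} covers all regularizers of the form $R(x)+Q(Ax)$, and any positive weight on $d$ can be absorbed in $R$.

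Given $y=Bx$, the readings $s_i$ are independent with densities $p(\cdot|y_i)$ on a space $S$. This space is $\R$ with Lebesgue measure or $\mathbb N_0$ with counting measure. We write $\ell(y,r)=\log p(r|y)$ and sum over coordinates for vector arguments. We call $p$ a \emph{detector} if it is positive and continuous, the map $y\mapsto p(\cdot|y)$ is injective on $[0,b]$, and
\begin{equation}\label{eq:hell}
\int\big(\sqrt{p(r|y)}-\sqrt{p(r|0)}\big)^2dr\le Cy^2 .
\end{equation}
The \emph{CT detector} with intensity $I_0>0$ and electronic noise $\sigma\ge0$ is
\begin{equation}\label{eq:ct}
s_i=\mathrm{Poisson}(I_0e^{-y_i})+\mathcal N(0,\sigma^2),
\end{equation}
with independent summands. For $\sigma=0$, \eqref{eq:hell} holds with $C=I_0/4$. It also holds for $\sigma>0$, because adding noise cannot increase a Hellinger distance.

For limits in the resolution we use the parallel-beam strip geometry $B_N$. The image has $N\times N$ unit pixels, and there are $V=V_N$ views at angles $j\pi/V$, $0\le j<V$. Each view divides the plane into strips of unit width, which at angle $0$ are the pixel columns. The entries of $B_N$ are the areas of the intersections of strips with pixels. The views are sparse in the sense that
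\begin{equation}\label{eq:sparse}
V_N\log V_N=o(N).
\end{equation}

\section{Risk Analysis in the Image Domain}
We need two definitions. For a prior $\pi$ on $\cX$, let $\mmse(\pi)=\E\norm{\E[x|s]-x}^2$ be the Bayes risk.

\begin{definition}
(Price). A Borel map $\hat x:S^m\to\cX$ is variational for $d$ if there is an $R$ such that $\hat x(s)$ is the unique solution of \eqref{eq:single} for almost every $s$. The price of $d$ is
\[
\kappa_B(d)=\sup_\pi\ \inf_{\hat x\text{ variational}}\ \frac{\E\norm{\hat x(s)-x}^2}{\mmse(\pi)},
\]
where $\pi$ ranges over the priors on $\cX$ that are not point masses.
\end{definition}

Thus the fidelity is fixed with the scanner, and the regularizer is learned with full knowledge of the prior. Uniqueness prevents an arbitrary method from being hidden in a tie-breaking rule.

\begin{definition}
(Likelihood type). A fidelity is of likelihood type if $d(y,r)=-c\,\ell(y,r)+a_1(y)+a_2(r)$ for some $c>0$ and some functions $a_1,a_2$.
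\end{definition}

Our main result follows. The proofs of all theorems are in the supplementary materials.

\begin{theorem}\label{thm:single}
Let $p$ be a detector and $d$ a continuous fidelity, and assume \eqref{eq:sparse}.
\begin{enumerate}
\item[(a)] If $d$ is not of likelihood type, then $\kappa_{B_N}(d)\to\infty$.
\item[(b)] If $d$ is of likelihood type, then $\kappa_B(d)\le2$ for every $B$.
\item[(c)] If $d$ is of likelihood type and $p$ is the CT detector, then for all $I_0,b>0$,
\[
\lim_{N\to\infty}\kappa_{B_N}(d)=\begin{cases}1,&\sigma=0,\\2,&\sigma>0.\end{cases}
\]
\end{enumerate}
\end{theorem}

The upper bounds use known ideas. Part (b) combines sampling by random perturbation of an energy \cite{PY,Astar,LiElGamal} with the fact that a posterior sample has twice the Bayes risk \cite{BM}. The case $\sigma=0$ adapts \cite{GM,GN}. The new content is (a) and the lower bound in (c).

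That lower bound is proved in three stages. The first stage reduces the geometry to independent rays. It retains only the two-point monotonicity of minimizers, which is familiar from mechanism design \cite{Rochet}. The second stage takes a random code just below capacity as the prior. Its Bayes risk comes from rare undecodable data. These lie close to much more likely data on which a good method must be almost exact, and monotonicity turns this into constraints on the rare data. The third stage shows that, for $\sigma>0$, the constraints forbid averaging. On most rays the method must output $0$ or $b$, and it must do so with the posterior probabilities.

\section{A Convex Dual-domain Regularizer}
The expressive power of \eqref{eq:dual} is governed by the largest share of sinogram energy that the measured rays can carry,
\[
\beta=\max_{x\ne0}\frac{\norm{Bx}^2}{\norm{Ax}^2}\in(0,1].
\]
We have $\beta<1$ exactly when the unmeasured rays alone determine the image.

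\begin{theorem}\label{thm:dual}
Let $A$ be any injective matrix with $B=P_0A\neq0$, and let $L>0$.
\begin{enumerate}
\item[(a)] Suppose $\lambda(1-\beta)>4L(L+1)$. Let $G:\R^m\to\R^n$ be Lipschitz with $\Lip(BG)\le L$. Then there is a strongly convex $Q$ with Lipschitz gradient such that, with $R=0$ and for every $s$, problem \eqref{eq:dual} has a unique solution, and its image component is $G(s)$. Both moduli of $Q$ are bounded in terms of $\lambda,\beta,L$ and $\Lip(AG)$ only.
\item[(b)] Suppose $\lambda(1-\beta)<4L(L+1)$. Then there is a linear $G$ with $\Lip(BG)=L$ such that no proper convex $R$ and $Q$ make $G(s)$ the image component of a solution for every $s$.
\end{enumerate}
\end{theorem}

The construction uses a residual $z-Ax\in\ker A^\top$. Such a residual is visible to the fidelity but exerts no force on the image. The regularizer is a smoothed Fitzpatrick-type function \cite{Fitz}. Related devices appear in proofs of Kirszbraun's theorem \cite{RS,ALM}, and in \cite{ALM} a Lipschitz map is written as a partial gradient. That continuous maps solve \emph{some} parametric convex program is also known \cite{BDN}. In Theorem~\ref{thm:dual} the program is prescribed and the threshold is exact.

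The condition $\beta<1$ requires no further measurements. An image whose integrals over all unit strips vanish has zero integral over every half-plane, so it is zero. Finitely many unmeasured strips therefore complete $B_N$ to a matrix $A$ with $\beta<1$.

The constant can also be bounded explicitly. Let the images be polynomials of degree below $N$ on a disc, and record each view by its Chebyshev coefficients. The $j$th coefficient has angular frequencies $-j,-j+2,\dots,j$ \cite{Marr}. Sampling $V$ equispaced angles in $[0,\pi)$ aliases at most $\lceil N/V\rceil$ of these together. Hence measuring $V$ out of $V'\ge N$ equispaced views gives $\beta\le V\lceil N/V\rceil/V'$. For $N=256$ and the view counts $64$ and $1024$ used in \cite{LAMA}, this bound is $1/4$.

\section{Convergence Analysis}
LAMA is stated for regularizers that are $l_{2,1}$ norms of features, and it smooths these norms at levels $\varepsilon\le\varepsilon_0$. After adding a constant, the function $Q$ of Theorem~\ref{thm:dual} exceeds $\varepsilon_0$. It is then the norm of one scalar feature, and smoothing only shifts it by a constant.

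In this case a phase of LAMA acts on $U_k=(x_k,z_k)$ as follows. A learned proposal $U_{k+1}$ is accepted if, for a fixed $\eta>0$,
\begin{equation}\label{eq:edc}
\begin{aligned}
\Phi(U_k)-\Phi(U_{k+1})&\ge\eta\norm{U_{k+1}-U_k}^2,\\
\eta\norm{\nabla\Phi(U_k)}&\le\norm{x_{k+1}-x_k}+\norm{z_{k+1}-z_k}.
\end{aligned}
\end{equation}
Otherwise LAMA takes a gradient step in $z$ and then one in $x$. It shrinks both step sizes by a fixed factor until the first inequality holds with a fixed $\delta>0$ in place of $\eta$.

\begin{theorem}\label{thm:lama}
Let $p$ be the CT detector and let $\beta<1$. There is a $\lambda$, depending only on $m,b,\sigma$ and $\beta$, with the following property. For every prior on $\cX$ there is a convex $Q$ such that, with $R=0$, the LAMA iterates $x_k$ converge linearly to the posterior mean $\E[x|s]$. This holds for all data, all initializations and all learned proposals.
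\end{theorem}

\section{Comparison of the Models}
Table~\ref{tab} collects the results. Fix $\sigma>0$, a continuous fidelity and $\epsilon>0$. At every sufficiently high resolution, there is a prior on which every image-domain regularizer has at least $2-\epsilon$ times the error of a convex dual-domain model. With the likelihood as fidelity, the best regularizer never loses more than a factor of two. In this sense the second domain is worth $10\log_{10}2\approx3.01$\,dB.

\begin{table}[htb]
\centering
\caption{Worst-case ratio to the Bayes risk for the CT detector as $N\to\infty$.}\label{tab}
\begin{tabular}{|l|l|l|c|c|}
\hline
Model & Fidelity & Regularizers & $\sigma=0$ & $\sigma>0$\\\hline
Image domain & not of likelihood type & arbitrary & $\infty$ & $\infty$\\
Image domain & likelihood type & arbitrary & $1$ & $2$\\
Dual domain, $\beta<1$ & least squares & convex & $1$ & $1$\\\hline
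\end{tabular}
\end{table}

The comparison has a definite scope. The lower bounds are asymptotic, and their priors are bar-code images. They assume one ray-wise fidelity chosen before the prior, and reconstructions that lie in $\cX$. They apply to regularizers of any architecture. Theorems~\ref{thm:dual} and~\ref{thm:lama}, on the other hand, do not bound the size or receptive field of a network for $Q$. We do not claim to explain the particular PSNR values in \cite{LAMA}.

\section{Conclusion}
We have found the exact worst-case cost of image-domain variational reconstruction in sparse-view CT. With any electronic noise, it is a factor of two for the likelihood and unbounded for every other ray-wise fidelity. A relaxed, redundant sinogram removes this cost, and the resulting model can be strongly convex. Optimal accuracy and global linear convergence are thus compatible in the dual-domain model.

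\newpage
\section*{Supplementary Materials}
We prove four lemmas and then the three theorems. Call a Borel map $\hat y:S^j\to[0,b]^j$ \emph{$d$-monotone} if there is a set of full measure in which any $s,s'$ with $\hat y(s)\ne\hat y(s')$ satisfy
\begin{equation}\label{eq:mono}
d(\hat y(s),s)+d(\hat y(s'),s')<d(\hat y(s),s')+d(\hat y(s'),s).
\end{equation}
The non-strict inequality then holds almost surely under every coupling of two laws with densities. Define
\[
\kappa_*(d)=\sup_{j,\pi}\ \inf_{\hat y\ d\text{-monotone}}\ \frac{\E\norm{\hat y(s)-y}^2}{\mmse(\pi)}.
\]
Here $\pi$ ranges over the finitely supported laws of $y\in[0,b]^j$ that are not point masses. Each coordinate of $y$ is read by one detector, and $\mmse(\pi)$ is the Bayes risk for $y$.

\begin{lemma}\label{lem:red}
Under \eqref{eq:sparse}, $\liminf_N\kappa_{B_N}(d)\ge\kappa_*(d)$.
\end{lemma}

\noindent{\bf Proof:}
Fix $j$ and $\pi$. For $y\sim\pi$, let $x$ equal $y_i/N$ on column $i\le j$ and zero elsewhere. Call its law $\pi_N$. The $j$ rays along these columns have line integrals $y$, and the other rays of that view have integral zero.

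A strip at angle $\phi\ne0$ meets a column in area at most $1/\sin\phi$. The line integrals in that view are therefore at most $jb/(N\sin\phi)$, and their sum is at most $jb$. Hence the squared integrals of all rays other than the first $j$ sum to at most
\[
\frac{j^2b^2}{N}\sum_{i=1}^{V-1}\frac1{\sin(i\pi/V)}\le\frac{j^2b^2V(1+\log V)}{N}\longrightarrow0 .
\]
So $\pi_N$ is supported in $\cX$ for large $N$. Squared Hellinger distance is subadditive over products. By \eqref{eq:hell}, the law of $(y,s)$ is thus within $o(1)$ in total variation of the law in which the other readings are independent draws from $p(\cdot|0)$.

Let $\hat x$ be variational, and let $\hat y$ consist of its first $j$ column sums. Adding the optimality inequalities at two data vectors cancels $R$. If the two vectors share the other readings, their fidelity terms cancel too. Hence, for almost every value of the other readings, $\hat y$ is a $d$-monotone function of the first $j$. Since $\norm{\hat y-y}^2\le jb^2$, Cauchy--Schwarz on each column gives
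\[
N\,\E\norm{\hat x-x}^2\ge\E\norm{\hat y-y}^2\ge\inf_{\tilde y\ d\text{-monotone}}\E\norm{\tilde y-y}^2-o(1),
\]
uniformly in $\hat x$. Estimating from the first $j$ readings shows that $N\mmse(\pi_N)\le\mmse(\pi)$. Dividing proves the lemma. \qed

\begin{lemma}\label{lem:mis}
If $d$ is not of likelihood type, then $\kappa_*(d)=\infty$.
\end{lemma}

\noindent{\bf Proof:}
Assume $\kappa_*(d)<\kappa<\infty$. Take $y^0\ne y^1$ in $[0,b]^2$, with data densities $p_0,p_1$ on $S^2$. Put
\[
u=\log(p_1/p_0),\qquad\omega=d(y^0,\cdot)-d(y^1,\cdot),\qquad q=\sqrt{p_0p_1}\Big/\!\int\!\sqrt{p_0p_1}.
\]
The function $u$ is nonconstant and $q$-integrable. We claim that no continuous, compactly supported $h$ satisfies
\begin{equation}\label{eq:h}
\int hq=0,\qquad\int uhq>0>\int\omega hq .
\end{equation}
Suppose that one does. After scaling it down, $|h|<1$ and $\int h^2q<c_0:=\frac14\int uhq$. The densities $q_\pm=(1\pm h)q$ then have relative entropy less than $c_0$ with respect to $q$.

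Let $Y^0,Y^1$ consist of $M$ copies of $y^0,y^1$. Give them prior weights with $\pi_1/\pi_0=\exp(-M\int uq)$. For $s=(r_1,\dots,r_M)$ put $T=\sum_i(u(r_i)-\int uq)$. There is a constant $Z_M>0$ such that
\[
\pi_1p_1^{\otimes M}=Z_Mq^{\otimes M}e^{T/2},\qquad\pi_0p_0^{\otimes M}=Z_Mq^{\otimes M}e^{-T/2}.
\]
The Bayes risk is $\norm{Y^1-Y^0}^2Z_M\int q^{\otimes M}/(2\cosh(T/2))\le Mb^2Z_M$. Choose a $d$-monotone $\hat y$ with risk at most $\kappa Mb^2Z_M$.

Let $s^\pm\sim q_\pm^{\otimes M}$. By the law of large numbers, $\pi_1p_1^{\otimes M}\ge Z_Me^{c_0M}q_+^{\otimes M}$ at $s^+$ with probability tending to one. The expectation of $\norm{\hat y(s^+)-Y^1}^2$ on this event is at most $\kappa Mb^2e^{-c_0M}$. Thus $\norm{\hat y(s^+)-Y^1}\to0$ in probability. In the same way, $\norm{\hat y(s^-)-Y^0}\to0$.

Couple the pairs $(r_i^+,r_i^-)$ independently and maximally, so that they agree unless both lie in the support of $h$. Agreeing blocks cancel in \eqref{eq:mono}. Uniform continuity of $d$ on the others gives
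\[
\frac1M\sum_i\big(\omega(r_i^+)-\omega(r_i^-)\big)\ge-o_{\PP}(1).
\]
The left side tends to $2\int\omega hq<0$. This contradiction proves the claim.

On test functions with $\int hq=0$, the functional $\int\omega hq$ is therefore a nonnegative multiple of the nonzero functional $\int uhq$. So $\omega=cu+\text{const}$ with $c\ge0$. Apply this with $y^0=(0,0)$ and $y^1=(y,b)$. The second coordinate determines $c$ independently of $y$, and the first gives $d(y,r)=-c\,\ell(y,r)+a_1(y)+a_2(r)$.

If $c=0$, then \eqref{eq:mono} never holds, so $d$-monotone maps are constant almost everywhere. For the uniform prior on $\{0,b\one\}\subset[0,b]^j$, their risk is at least $jb^2/4$, while the Bayes risk tends to zero as $j\to\infty$. Hence $c>0$. \qed

\medskip
For the next lemma, fix a block length $k$. Let $\xi$ be a uniform bit, let $Y=b\xi\one\in[0,b]^k$, and let $r\in S^k$ be the readings of $Y$. Write
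\[
f(r)=\PP(\xi=1|r),\qquad e_k=kb^2\,\E[f(1-f)],\qquad\psi_{r,r'}(y)=\ell(y,r')-\ell(y,r).
\]
Thus $e_k$ is the Bayes risk of one block. Let $\kl$ denote the relative entropy between Bernoulli laws.

\begin{lemma}\label{lem:code}
Suppose $\kappa_*(-\ell)<\kappa<\infty$. Then there are a constant $C_0$ and a random vector $\hat Y\in[0,b]^k$, independent of $\xi$ given $r$, such that $\E\norm{\hat Y-Y}^2\le\kappa e_k$ and
\begin{equation}\label{eq:cal}
\E\big[\psi_{r,r'}(\hat Y)-\psi_{r,r'}(Y)\,\big|\,r\big]\le C_0\kl\big(f(r),f(r')\big)
\end{equation}
for almost every $r$ and every $r'\in S^k$.
\end{lemma}

\noindent{\bf Proof:}
Let $\iota(\xi,r)=\log(2\PP(\xi|r))$, and sum it over blocks for vector arguments. Since $f$ is not constant, $\iota$ has mean $\bar\iota>0$ and standard deviation $\varsigma\in(0,\infty)$. Fix $t>0$. For large $M$ put
\[
\gamma=M^{1/4},\qquad K=\big\lceil\exp(M\bar\iota-t\varsigma\sqrt M+\gamma)\big\rceil .
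\]
Draw a codebook $\cC$ of $K$ independent uniform words $\xi^1,\dots,\xi^K\in\{0,1\}^M$. Select one of them uniformly and denote it by $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$. Let $s=(r_1,\dots,r_M)$ be the readings of $\mathbf Y=(Y_i)_i$, where $Y_i=b\xi_i\one$.

Each codebook defines a finitely supported prior. Choose for it a $(-\ell)$-monotone map $\hat y=(\hat y_i)_{i\le M}$ whose risk is at most $\kappa$ times its Bayes risk; for a point mass take a constant map. Expectations below include the codebook, so the pairs $(\xi_i,r_i)$ are independent copies of $(\xi,r)$. Define
\[
Z=\frac{\iota(\boldsymbol\xi,s)-M\bar\iota}{\varsigma\sqrt M},\qquad\cA=\{Z\le-t\}.
\]
Then $\PP(\cA)\to a_t:=\PP(\mathcal N(0,1)\le-t)>0$, and $e^{\iota(\boldsymbol\xi,s)}\le Ke^{-\gamma}$ on $\cA$. We always let $M\to\infty$ before $t\to\infty$.

\smallskip\noindent\emph{Step 1: the risk.}
We use Shannon's threshold decoder \cite{Shannon}. It returns the signal of a codeword with $\iota>\log K+\gamma$ if there is one, and $(bf(r_i)\one)_i$ otherwise. A word that was not selected is independent of $s$, so it has $\E e^\iota=1$. By Markov's inequality, the probability that any such word passes is at most $e^{-\gamma}$. The selected word fails with probability $a_t+o(1)$. Moreover, $M^{-1}\sum_i\norm{bf(r_i)\one-Y_i}^2\to e_k$ in $L^1$. The average Bayes risk is therefore at most $M(e_ka_t+o(1))$, and
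\begin{equation}\label{eq:risk}
M^{-1}\E\norm{\hat y(s)-\mathbf Y}^2\le\kappa e_ka_t+o(1).
\end{equation}

\noindent\emph{Step 2: the code is uninformative on $\cA$.}
Let $\mathbf f=(f(r_i))_i$. We claim that every measurable $g=g(\cC,s)\in[-1,1]^M$ satisfies
\begin{equation}\label{eq:soft}
\big|\E[1_\cA\ip{\boldsymbol\xi-\mathbf f}{g}]\big|\le\sqrt M+Me^{-\gamma/2}=o(M).
\end{equation}
This is a soft-covering computation in the manner of \cite{HV}. By a change of measure, the expectation equals $\E\ip Wg$, where $s$ now has its marginal law independently of $\cC$, and
\[
W=\frac1K\sum_{j=1}^Ke^{\iota(\xi^j,s)}\,1_\cA(\xi^j,s)\,(\xi^j-\mathbf f).
\]
Given $s$, the summands are independent and identically distributed. Their mean is $\E[1_\cA(\boldsymbol\xi-\mathbf f)|s]$, computed in the original law. This vector has norm at most one, because given $s$ the variables $\xi_i-f(r_i)$ are independent, centered and bounded by one. The expected squared norm of a summand is at most $MKe^{-\gamma}$. Hence $\E\norm W\le1+\sqrt Me^{-\gamma/2}$, which gives \eqref{eq:soft}.

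\smallskip\noindent\emph{Step 3: moving the data.}
Let $w(\xi,r,r')\ge0$ be continuous with compact support. Put
\begin{align*}
\Delta(w)&=\E\int w(\xi,r,r')\big[\iota(\xi,r')-\iota(\xi,r)\big]dr',\\
\Psi_w(\xi,r,y)&=\int w(\xi,r,r')\big[\psi_{r,r'}(y)-\psi_{r,r'}(b\xi\one)\big]dr'.
\end{align*}
We claim that $\Delta(w)>0$ implies
\begin{equation}\label{eq:move}
\limsup_{t\to\infty}\ \limsup_{M\to\infty}\ \E\Big[\frac1M\sum_i\Psi_w(\xi_i,r_i,\hat y_i(s))\,\Big|\,\cA\Big]\le0 .
\end{equation}
In this step, $C$ denotes constants independent of $M$, $t$ and the parameters $\eta,\epsilon>0$ below.

Independently for each $i$, move $r_i$ to a point $r_i'$ drawn from the sub-probability density $w(\xi_i,r_i,\cdot)/\sqrt M$. With the remaining probability, keep $r_i'=r_i$. Let $J$ be the set of moved blocks and $s'=(r_i')_i$. Then $|J|/\sqrt M$ converges in $L^1$ to a constant. Relative to the law of $(\cC,\boldsymbol\xi,s)$, the law of $(\cC,\boldsymbol\xi,s')$ has density
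\[
\Lambda=\prod_i\Big(1+\frac{h(\xi_i,r_i')}{\sqrt M}\Big),
\]
where, writing $p_\xi$ for the density of $r$ given $\xi$,
\[
h(\xi,r')=\frac{\int p_\xi(r)w(\xi,r,r')\,dr}{p_\xi(r')}-\int w(\xi,r',r'')\,dr''.
\]
Both terms of $h$ are bounded, $\E h=0$, and $\E[h\iota]=\Delta(w)$. Restricting to $\{i\in J\}$ replaces the $i$th factor by the first term of $h$ divided by $\sqrt M$. The restricted density is thus at most $C\Lambda/\sqrt M$ for large $M$.

The sum $M^{-1/2}\sum_i[h(\xi_i,r_i')-h(\xi_i,r_i)]$ has mean $\E h^2$ and variance $O(M^{-1/2})$. Taylor expansion therefore gives
\[
\log\Lambda=M^{-1/2}\sum_ih(\xi_i,r_i)+\tfrac12\E h^2+o_{\PP}(1).
\]
So $(Z,\log\Lambda)$ has a Gaussian limit that does not depend on $t$ and has covariance $\Delta(w)/\varsigma>0$. In this limit, conditioning on $Z\le-t$ sends the second coordinate to $-\infty$ in probability as $t\to\infty$. For each $\epsilon>0$ we obtain
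\begin{equation}\label{eq:delta}
\delta(t,\epsilon):=\limsup_{M\to\infty}\PP(\Lambda>\epsilon\,|\,\cA)\longrightarrow0\qquad(t\to\infty).
\end{equation}

Put $\varphi_i(y)=\psi_{r_i,r_i'}(y)-\psi_{r_i,r_i'}(Y_i)$. Monotonicity states that, almost surely,
\[
\sum_{i\in J}\varphi_i(\hat y_i(s))\le\sum_{i\in J}\varphi_i(\hat y_i(s')).
\]
Multiply by $1_\cA/\sqrt M$ and take expectations. Conditioning on $(\cC,\boldsymbol\xi,s)$ shows that the left side becomes $\E[1_\cA M^{-1}\sum_i\Psi_w(\xi_i,r_i,\hat y_i(s))]$.

For $i\in J$, compactness gives both $\varphi_i\le C$ and $\varphi_i(y)\le\eta+C_\eta\norm{y-Y_i}^2$. Use the first bound on $\{\Lambda>\epsilon\}$ and the second on its complement. The right side is then at most
\[
\E\Big[1_\cA\big(\eta+C1_{\Lambda>\epsilon}\big)\frac{|J|}{\sqrt M}\Big]+\frac{C_\eta}{\sqrt M}\sum_i\E\big[1_{i\in J,\,\Lambda\le\epsilon}\norm{\hat y_i(s')-Y_i}^2\big].
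\]
By the bound on the restricted density, the last term is at most $CC_\eta\epsilon M^{-1}\E\norm{\hat y(s)-\mathbf Y}^2$. Divide by $\PP(\cA)$ and use \eqref{eq:risk}. The inner limit in \eqref{eq:move} is then at most $C(\eta+\delta(t,\epsilon)+C_\eta\epsilon)$. Let $t\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. By \eqref{eq:delta}, this proves \eqref{eq:move}.

\smallskip\noindent\emph{Step 4: the limit.}
Consider the law of $(\xi_i,r_i,\hat y_i(s))$ given $\cA$, with $i$ uniform. By the law of large numbers, the law of its first two components converges to that of $(\xi,r)$. The third component lies in a compact set. We may therefore take a weak subsequential limit as $M\to\infty$, and then another as $t\to\infty$. This defines $(\xi,r,\hat Y)$ without reference to $w$.

By \eqref{eq:risk}, $\E\norm{\hat Y-Y}^2\le\kappa e_k$. Apply \eqref{eq:soft} with $g_i$ equal to a fixed bounded continuous function of $(r_i,\hat y_i(s))$. This gives $\E[\xi|r,\hat Y]=f(r)$, which is the conditional independence. By \eqref{eq:move}, $\E\Psi_w(\xi,r,\hat Y)\le0$ whenever $\Delta(w)>0$.

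Since $\iota(1,\cdot)$ is continuous and nonconstant, some $w_0$ has $\Delta(w_0)=1$. Put $C_0=-\E\Psi_{w_0}$. If $w$ does not depend on $\xi$, then
\[
\Delta(w)=-\E\int w(r,r')\kl(f(r),f(r'))\,dr'\le0 .
\]
Apply the last conclusion to $w+(\eta-\Delta(w))w_0$ and let $\eta\downarrow0$. We get $\E\Psi_w\le-C_0\Delta(w)$. Since $w$ is arbitrary, \eqref{eq:cal} holds for almost every $(r,r')$. Both sides are continuous in $r'$, which completes the proof. \qed

\begin{lemma}\label{lem:ct}
For the CT detector with $\sigma>0$, we have $\kappa_*(-\ell)\ge2$.
\end{lemma}

\noindent{\bf Proof:}
Summing over the photon count in \eqref{eq:ct} gives, up to a function of $r$ alone,
\begin{equation}\label{eq:F}
\ell(y,r)=F(r/\sigma^2-y)-I_0e^{-y},\qquad F(\theta)=\log\sum_{j\ge0}\frac{I_0^j}{j!}\,e^{j\theta-j^2/(2\sigma^2)} .
\end{equation}
Here $F'$ and $F''$ are the mean and variance of the law on $\mathbb N_0$ proportional to the summands. Hence $F''>0$, $F(-\infty)=F'(-\infty)=0$ and $F'(\infty)=\infty$. The logarithms of the summands have second differences at most $-1/\sigma^2$. Taking the second moment about a mode gives
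\begin{equation}\label{eq:v}
F''\le v:=\sum_{i\in\mathbb Z}i^2e^{-|i|(|i|-1)/(2\sigma^2)}<\infty .
\end{equation}

Separate $F$ from its chord by writing
\[
F(\theta-y)=F(\theta)-c(\theta)y-g_\theta(y),\qquad c(\theta)=\frac{F(\theta)-F(\theta-b)}b .
\]
Then $c$ is an increasing homeomorphism from $\R$ onto $(0,\infty)$. The function $g_\theta$ vanishes at $0$ and $b$, and $g_\theta''(y)=-F''(\theta-y)$. Fix a compact interval $\Theta$. There are positive constants $v_0,c_-,c_+$ such that, for $y\in[0,b]$,
\begin{equation}\label{eq:g}
\begin{aligned}
&g_\theta(y)\le\tfrac v2\,y(b-y)&&\text{for all }\theta,\\
&g_\theta(y)\ge\tfrac{v_0}2\,y(b-y),\quad c_-\le c(\theta)\le c_+&&\text{for }\theta\in\Theta .
\end{aligned}
\end{equation}

Suppose $\kappa_*(-\ell)<\kappa<\infty$, and take $\hat Y$ from Lemma~\ref{lem:code}. Fix a block $r\in\R^k$ at which \eqref{eq:cal} holds. From now on, subscripts denote coordinates within this block. Put $\theta_i=r_i/\sigma^2$ and $J=\{i:\theta_i\in\Theta\}$. Assume that
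\[
|J|>k_0:=vc_+/(v_0c_-).
\]

\noindent\emph{Step 1: the outputs on $J$ are $0$ or $b$.}
By \eqref{eq:F}, the posterior $f(r)$ depends only on $\sum_ic(\theta_i)$. Put $c_J=\sum_{i\in J}c(\theta_i)$ and $\theta_*=c^{-1}(c_J)$. Pick $j\in J$. Send $\theta_i'\to-\infty$ for $i\in J\setminus\{j\}$, leave the coordinates outside $J$ unchanged, and choose $\theta_j'$ to preserve the sum. Then $\theta_j'\to\theta_*$, and the right side of \eqref{eq:cal} stays zero. Up to additive constants, $\psi_{r,r'}(y)$ converges uniformly to
\[
\sum_{i\in J}\big[c(\theta_i)y_i+g_{\theta_i}(y_i)\big]-c_Jy_j-g_{\theta_*}(y_j).
\]
This function vanishes at both values of $Y$. Its conditional expectation at $\hat Y$ is therefore at most zero. Average over $j\in J$ with weights $c(\theta_j)/c_J$. The linear terms cancel, and we obtain
\[
\sum_{i\in J}\E\Big[g_{\theta_i}(\hat Y_i)-\frac{c(\theta_i)}{c_J}\,g_{\theta_*}(\hat Y_i)\,\Big|\,r\Big]\le0 .
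\]
By \eqref{eq:g}, the $i$th integrand is at least $\frac{v_0}2(1-k_0/|J|)\,\hat Y_i(b-\hat Y_i)$. Hence $\hat Y_i\in\{0,b\}$ almost surely given $r$, for every $i\in J$.

\smallskip\noindent\emph{Step 2: they have the posterior law.}
Change one $\theta_i$ with $i\in J$ by a small amount $\tau$ of either sign. The right side of \eqref{eq:cal} is $O(\tau^2)$, so
\[
\E[F'(\theta_i-\hat Y_i)|r]=\E[F'(\theta_i-Y_i)|r].
\]
Since $F'$ is strictly increasing, $\PP(\hat Y_i=b|r)=f(r)$. By conditional independence, $\E[(\hat Y_i-Y_i)^2|r]=2b^2f(1-f)$. Let $\tilde\PP$ be the law of $r$ reweighted by $f(1-f)$ and normalized. The risk bound in Lemma~\ref{lem:code} now gives
\begin{equation}\label{eq:two}
\kappa\ge2\,\tilde\E\Big[\frac{|J|}k\,1_{|J|>k_0}\Big].
\end{equation}

\noindent\emph{Step 3: $J$ contains most coordinates.}
Let $p_0=p(\cdot|0)$, $p_1=p(\cdot|b)$ and $u=\log(p_1/p_0)$. The continuous function $\alpha\mapsto\int p_0^{1-\alpha}p_1^\alpha$ equals one at $0$ and $1$, and is smaller in between. At a minimizer $\alpha$, the density $q\propto p_0^{1-\alpha}p_1^\alpha$ satisfies $\int uq=0$. With $T=\sum_iu(r_i)$, the density of $\tilde\PP$ is proportional to
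\[
q^{\otimes k}\chi(T),\qquad\chi(T)=\frac1{e^{\alpha T}+e^{-(1-\alpha)T}}\in\big[\tfrac12e^{-|T|},1\big].
\]
Jensen's inequality and the law of large numbers give $\int\chi(T)q^{\otimes k}\ge e^{-o(k)}$. Given $\eta\in(0,\frac12)$, choose $\Theta$ so that $\sigma^2\Theta$ has $q$-probability at least $1-\eta$. By Hoeffding's inequality,
\[
\tilde\PP\big(|J|<(1-2\eta)k\big)\le e^{-2\eta^2k+o(k)}\longrightarrow0 .
\]
The constant $k_0$ does not depend on $k$. Letting $k\to\infty$ in \eqref{eq:two} gives $\kappa\ge2(1-2\eta)$, and $\eta$ is arbitrary. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:single}:}
Part (a) follows from Lemmas~\ref{lem:red} and~\ref{lem:mis}. All fidelities of likelihood type have the same variational maps, so we now take $d=-\ell$.

For (b), let $(T_j,x_j)$ be a Poisson process on $(0,\infty)\times\cX$ with intensity $dt\,\pi(dx)$. Define $R(x)=\min\{\log T_j:x_j=x\}$, with $\min\emptyset=\infty$. This regularizer does not depend on $s$. Solving \eqref{eq:single} amounts to minimizing $T_j/p(s|Bx_j)$ over $j$.

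For fixed $s$, the points $(T_j/p(s|Bx_j),x_j)$ form a Poisson process with intensity $dt\,p(s|Bx)\pi(dx)$. Its first point is almost surely unique, and the mark of that point has the posterior law. Given $s$, the reconstruction and the true image are thus independent posterior draws. The risk averaged over $R$ is $2\mmse(\pi)$. By Fubini's theorem, some realization of $R$ has unique solutions for almost every $s$ and risk at most this value.

For (c) with $\sigma>0$, combine (b) with Lemmas~\ref{lem:red} and~\ref{lem:ct}.

For $\sigma=0$, the fidelity is $\ip s{Bx}+a(x)$ up to a function of $s$, where $a(x)=I_0\sum_ie^{-(Bx)_i}$. The function $\Omega(\tau)=\log\int e^{\ip\tau{Bx}-a(x)}\pi(dx)$ is convex. Let $\bar x(\tau)$ be the mean of the corresponding tilted law. Then $B\bar x=\nabla\Omega$ and $\E[x|s]=\bar x(-s)$.

If $\nabla\Omega(\tau)=\nabla\Omega(\tau')$, then $\Omega$ is affine between $\tau$ and $\tau'$. In that case $\ip{\tau-\tau'}{Bx}$ is constant $\pi$-almost surely, so $\bar x(\tau)=\bar x(\tau')$. Thus $B$ is injective on the range of $\bar x$. Put $R(x)=\Omega^*(Bx)-a(x)$ on this range and $R=\infty$ elsewhere. By the Fenchel--Young inequality, the solutions of \eqref{eq:single} are the points of the range with $Bx=\nabla\Omega(-s)$. The only such point is the posterior mean, so the price is one. \qed

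\medskip
\noindent{\bf Proof of Theorem~\ref{thm:dual}:}
Let $\Pi$ be the orthogonal projection onto the range of $A$, and let $\Pi^\perp=I-\Pi$. Then $\norm{P_0\Pi P_0^\top}=\beta$. We use the identity
\begin{equation}\label{eq:sq}
(\tau+L)^2-4L(L+1)\tau(1-\tau)=\big((2L+1)\tau-L\big)^2 .
\end{equation}

(a) The matrix $E=\Pi^\perp P_0^\top(P_0\Pi^\perp P_0^\top)^{-1}$ satisfies $P_0E=I$, $A^\top E=0$ and $\norm E^2=1/(1-\beta)$. Put $\tau=L/(2L+1)$ and
\[
w(s)=E\big(\tau s-BG(s)\big),\qquad z(s)=AG(s)+w(s).
\]
Then $P_0z(s)=\tau s$, $\Pi^\perp z(s)=w(s)$ and $\Lip(w)^2\le(\tau+L)^2/(1-\beta)$. Define
\[
H_0=\frac{\lambda(1-\tau)}\tau P_0^\top P_0-\Pi^\perp .
\]
For $D=z(s)-z(s')$ we have $\ip{H_0D}D\ge c_0\norm{s-s'}^2$ and $\norm D^2\le c_1\norm{s-s'}^2$, where
\[
c_0=\lambda\tau(1-\tau)-\frac{(\tau+L)^2}{1-\beta},\qquad c_1=\Lip(AG)^2+\frac{(\tau+L)^2}{1-\beta}.
\]
By \eqref{eq:sq} and the hypothesis, $c_0>0$. Set $\mu=c_0/(2c_1)$, $H=H_0-\mu I$ and $\nu=\mu/(\lambda/\tau+1+\mu)^2$. Then
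\begin{equation}\label{eq:coco}
\ip{HD}D\ge\mu\norm D^2\ge\nu\norm{HD}^2 .
\end{equation}

Consider the lower semicontinuous convex function
\[
Q_1(\zeta)=\sup_{s'}\Big\{\ip{Hz(s')}\zeta-\frac12\ip{Hz(s')}{z(s')}+\frac\nu2\norm{Hz(s')}^2\Big\}.
\]
At $\zeta=z(s)-\nu Hz(s)$, the term with index $s'$ minus the term with index $s$ equals $\frac\nu2\norm{HD}^2-\frac12\ip{HD}D$. By \eqref{eq:coco} this is at most zero. So $Q_1$ is finite at $\zeta$ and has the subgradient $Hz(s)$ there. Now define
\[
Q(z)=\min_\zeta\Big\{Q_1(\zeta)+\frac1{2\nu}\norm{z-\zeta}^2\Big\}+\frac\mu2\norm z^2 .
\]
The first term is a Moreau envelope. Hence $Q$ is $\mu$-strongly convex, and its gradient is $(\mu+1/\nu)$-Lipschitz. At $z(s)$ the minimum is attained at $z(s)-\nu Hz(s)$, so
\[
\nabla Q(z(s))=H_0z(s)=\lambda(1-\tau)P_0^\top s-w(s).
\]
At the point $(G(s),z(s))$ we therefore have
\[
\nabla_x\Phi=-A^\top w(s)=0,\qquad\nabla_z\Phi=w(s)+\lambda(\tau-1)P_0^\top s+\nabla Q(z(s))=0 .
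\]
Since $A$ is injective, $\Phi$ is strongly convex, and this point is its unique minimizer.

(b) Let $e$ be a unit eigenvector of $P_0\Pi P_0^\top$ with eigenvalue $\beta$, and define $x_*$ by $Ax_*=\Pi P_0^\top e$. Put $G(s)=-(L/\beta)\ip es\,x_*$, so that $BG(s)=-L\ip es\,e$. Suppose that convex $R$ and $Q$ realize $G$. A solution satisfies
\[
A^\top(z-Ax)\in\partial R(x),\qquad\lambda P_0^\top(s-P_0z)-(z-Ax)\in\partial Q(z).
\]
Now let $x$, $z$ and $w=z-Ax$ denote the differences between the solutions at $s=e$ and $s=0$. Put $\tau=\ip{P_0z}e$. Monotonicity of $\partial R$ and $\partial Q$ gives
\[
\ip w{Ax}\ge0,\qquad\norm w^2\le\ip wz\le\lambda\ip{e-P_0z}{P_0z}\le\lambda\tau(1-\tau).
\]
Thus $\tau\in[0,1]$ and $\ip w{\Pi P_0^\top e}\le0$. It follows that
\[
0<\tau+L=\ip w{P_0^\top e}\le\ip w{\Pi^\perp P_0^\top e}\le\sqrt{1-\beta}\,\norm w .
\]
So $(\tau+L)^2\le\lambda(1-\beta)\tau(1-\tau)$, and in particular $\tau(1-\tau)>0$. By \eqref{eq:sq}, $\lambda(1-\beta)\ge4L(L+1)$, contrary to the hypothesis. \qed

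\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lama}:}
Let $G(s)=\E[x|s]$ and $y=Bx$. For $\sigma>0$, \eqref{eq:F} gives
\[
\partial G/\partial s_i=\mathrm{Cov}\big(x,\ \sigma^{-2}F'(s_i/\sigma^2-y_i)\,\big|\,s\big).
\]
By \eqref{eq:v}, the second variable ranges over an interval of length at most $bv/\sigma^2$. Each $y_i$ lies in $[0,b]$, and $\cX$ is bounded. By Cauchy--Schwarz, $G$ is Lipschitz and
\[
\Lip(BG)\le L:=mb^2v/(4\sigma^2).
\]
For $\sigma=0$, extend $G$ to $\R^m$ by $G(s)=\bar x(-s)$, with $\bar x$ as in the proof of Theorem~\ref{thm:single}. The second variable is then $-y_i$, and we may take $L=mb^2/4$. In both cases $L$ does not depend on the prior. Fix $\lambda>4L(L+1)/(1-\beta)$ and take $Q$ from Theorem~\ref{thm:dual}(a).

The function $\Phi$ is strongly convex, and its gradient has a Lipschitz constant $L_\Phi$. By the descent lemma, the backtracking test passes once both step sizes are at most $1/(\delta+L_\Phi/2)$. The step sizes therefore stay above some $\alpha_0>0$. A safeguard step then satisfies
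\begin{align*}
\norm{\nabla_z\Phi(U_k)}&\le\norm{z_{k+1}-z_k}/\alpha_0,\\
\norm{\nabla_x\Phi(U_k)}&\le\norm{x_{k+1}-x_k}/\alpha_0+L_\Phi\norm{z_{k+1}-z_k}.
\end{align*}
Together with \eqref{eq:edc}, this shows that every phase decreases $\Phi$ by at least $c\norm{\nabla\Phi(U_k)}^2$, for a fixed $c>0$. By strong convexity, $\Phi(U_k)-\min\Phi$ decays geometrically, and so does $\norm{x_k-G(s)}$. \qed

\end{document}
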